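# Exact free energy of the XY spin-glass with slow cold couplings and frozen biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field XY spin-glass whose couplings evolve adiabatically slowly around frozen Gaussian biases of zero mean. The couplings are taken colder than the spins, so that the temperature ratio $n$ is a real number larger than one. We prove that the free energy converges and give a variational formula for its limit. Of the two levels of replicas in this model, the Greek one (spins) is exactly replica symmetric at every temperature. The Roman one (couplings) is described by a matrix-valued Parisi function, which breaks replica symmetry whenever it is non-zero. These results hold for unit spins with any number of components. For Ising spins we obtain a scalar formula in which the Parisi order parameter may decrease at one point, and the position of that point is maximized.

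## 1. Introduction

Spin systems with slowly evolving interactions give a physical meaning to the replica dimension. If the spins are held at temperature $T$ and the couplings at temperature $\tilde T$, the stationary state is governed by the $n$-th moment of the spin partition function, with $n=T/\tilde T$ [1, 2]. Penney and Sherrington [3] added frozen biases to the coupling dynamics, and Jongen, Anemüller, Bollé, Coolen and Pérez-Vicente [4] treated the XY version. These models need two levels of replicas, called Greek and Roman in [4]. The replica-symmetric (RS) theory predicts a phase SG1, in which only the spins freeze, and a phase SG2, in which the couplings freeze too. The Hessian analysis of [4] finds this theory unstable throughout SG2, and so leaves the free energy there undetermined.

Rigorous results cover three situations. Without biases, Talagrand [5] computed the real moments for Ising spins and showed that they are RS for $n>1$. With biases and $n<1$, the Ising model falls under the multi-scale Parisi formula of Contucci and Mingione [6]; see [7, 8] for recent related work. For integer $n$ one can apply Panchenko's formula for vector spins [9], but it does not say whether the $n$ Greek replicas remain symmetric.

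With biases and real $n>1$, the exponents attached to the biases, the couplings and the spins are $0$, $n$ and $1$. They do not increase, so no Ruelle cascade represents them, and Guerra's interpolation [10] has remainders of both signs. This regime contains all the first-order transitions found in [4].

Here we solve it. Theorem 1 gives the free energy and shows that Greek replica symmetry, combined with Parisi's scheme for the Roman replicas, is exact. Theorem 2 bounds the thermal variance of the squared Greek overlap by $O(1/N)$. Theorem 3 shows that Roman replica symmetry is broken wherever the Roman order parameter is non-zero. For Ising spins, Theorem 4 gives a non-monotone Parisi formula. Its corollary finds the exact range of validity of the RS free energy with zero Roman overlap, when the RS maximizer is unique.

The method is to write $Z^n=(Z^k)^{n/k}$ with an integer $k>n$, which puts the exponents in increasing order. We bound the resulting system of $k$ copies from below by Talagrand's reversed interpolation [5] and a formula of Chen and Mourrat [11], with the self-overlap correction of [12]. We bound it from above by Ramsey's theorem and Guerra's interpolation. The two bounds can be compatible only if the Greek replicas are symmetric. The use of many copies at equal mutual overlap comes from the generalized TAP approach [13, 14]. Non-monotone order parameters appear, for another purpose, in [15].

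Section 2 defines the model and section 3 derives its free energy. Section 4 treats the two kinds of replica symmetry, and section 5 the Ising case. Section 6 discusses what remains open. The appendix states the results that we quote.

## 2. The model

Let $S_1,\dots,S_N$ be unit vectors in $\mathbb R^d$, each with the uniform probability measure $\nu$. The XY model is $d=2$ and the Ising model is $d=1$. At fixed couplings the spins have partition function
$$Z=\int \exp\Big(\beta\sum_{i<j}J_{ij}\,S_i\cdot S_j\Big)\,d\nu^{\otimes N}$$
and Gibbs average $\langle\cdot\rangle$, with $\beta=1/T$. The couplings obey
$$dJ_{ij}=\Big(\frac{\langle S_i\cdot S_j\rangle}{N}-\mu(J_{ij}-B_{ij})\Big)dt+\sqrt{2\tilde T/N}\,dW_{ij}.$$
The biases $B_{ij}$ are frozen independent centred Gaussian variables of variance $\tilde B/N$.

Let $\mathbb E_J$ denote the average over independent Gaussian $J_{ij}$ of mean $B_{ij}$ and variance $\tilde J/N$, where $\tilde J=\tilde T/\mu$. The stationary average over the couplings is then $\overline{f}=\mathbb E_J[fZ^n]/\mathbb E_J Z^n$. Up to a factor $-T$ and a term that does not involve the spins, the free energy per site is
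$$F_N=\frac1{nN}\,\mathbb E_B\log \mathbb E_J Z^n .$$
**Throughout we assume $n>1$ and**
$$a=\beta^2\tilde J>0,\qquad b=\beta^2\tilde B>0,\qquad c=a+b .$$

For matrices we write $A\cdot A'=\operatorname{tr}A^{T}A'$ and $|A|^2=A\cdot A$, and $A\le A'$ means that $A'-A$ is positive semidefinite. The overlap of two configurations is the matrix
$$R(S,S')=N^{-1}\sum_i S_iS_i'^{\,T}.$$
We denote by $R_{11}$ a self-overlap, and by $R_{12}$ the *Greek overlap* of two Gibbs samples with the same couplings. The *Roman overlap* $R_{11'}$ is that of two Gibbs samples whose couplings are drawn independently from the stationary state, with the same biases.

Adding spin-independent diagonal terms changes $F_N$ by $O(1/N)$ and leaves all overlap laws unchanged. We may therefore take $Z=\int e^{H^B+H^J}d\nu^{\otimes N}$, where $H^B$ and $H^J$ are independent centred Gaussian processes with covariances $\frac{bN}2|R|^2$ and $\frac{aN}2|R|^2$.

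## 3. Statics

### 3.1. Order parameters and free energy

For $x\ge0$ and a covariance matrix $V$, put
$$T_{x,V}\phi(h)=x^{-1}\log\mathbb E\,e^{x\phi(h+z)},\qquad z\sim\mathcal N(0,V),$$
which for $x=0$ means $\mathbb E\phi(h+z)$. A *path* is a bounded, right-continuous, non-decreasing map from $[0,1)$ to the positive semidefinite matrices. Suppose a path $\Theta$ equals $\Theta_l$ on $[x_l,x_{l+1})$, where $0=x_0<\dots<x_{K+1}=1$. We then write $\Theta(1)=\Theta_K$ and
$$\mathcal C_\Theta[\phi]=T_{x_0,\Theta_0}T_{x_1,\Theta_1-\Theta_0}\cdots T_{x_K,\Theta_K-\Theta_{K-1}}\phi\,(0).$$
The functionals below extend from step paths to all paths by continuity (appendix A.2).

The self-overlap and the Greek overlap are described by a pair of symmetric $d\times d$ matrices in
$$\mathcal K=\{(D,Q):\ 0\le Q\le D,\ \operatorname{tr}D=1\}.$$
The Roman overlap is described by a $d\times d$ path $\pi$ with $b\pi\le cQ$. Put
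$$U(h)=\int \exp\Big(h\cdot S+\frac c2\,S\cdot(D-Q)S\Big)\,d\nu(S),$$
$$\mathcal R(D,Q,\pi)=\frac1n\,\mathcal C_{b\pi}\big[\log\mathbb E\,U(\cdot+z)^n\big]+\frac{nb}4\int_0^1|\pi|^2dx-\frac c4\big(|D|^2+(n-1)|Q|^2\big),\tag{1}$$
where $z\sim\mathcal N(0,cQ-b\pi(1))$. For $d=2$, $D=I/2$, $Q=q_1I/2$ and $\pi\equiv q_0I/2$, this is the RS functional of [4], up to normalization and an additive constant.

An auxiliary functional selects the pair $(D,Q)$. Fix an integer $k>n$ and let $x_*=n/k$. Write $s=(S^1,\dots,S^k)\in\mathbb R^{kd}$ for $k$ copies of a spin. Let $\hat Q$ be the $kd\times kd$ matrix with all blocks equal to $Q$, and let $Y$ have diagonal blocks $D$ and off-diagonal blocks $Q$. For a symmetric matrix $M$ and a $kd\times kd$ path $\Theta$, define
$$\Psi(M,\Theta)=\mathcal C_\Theta\Big[h\mapsto\log\int e^{h\cdot s+\frac12 s\cdot(M-\Theta(1))s}\,d\nu^{\otimes k}(s)\Big],$$
$$k\,\mathcal P_k(D,Q,\Theta)=\Psi(cY,\Theta)+\frac14\int_0^1\frac{|\Theta(x)|^2}{\kappa(x)}\,dx-\frac c4|Y|^2,\tag{2}$$
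where $\kappa=b$ on $[0,x_*)$ and $\kappa=c$ on $[x_*,1)$.

**Theorem 1.** *Let $d\ge1$, $n>1$ and $a,b>0$. The limit $F=\lim F_N$ exists, and for every integer $k>n$*
$$F=\max_{(D,Q)\in\mathcal K}\ \inf_\Theta\ \mathcal P_k(D,Q,\Theta).\tag{3}$$
*At every maximizer $(D,Q)$,*
$$F=\min_\pi\ \mathcal R(D,Q,\pi),\tag{4}$$
*and the minimum is attained by a path with $\pi\le Q$.*

We call such a triple $(D,Q,\pi)$ *optimal*. One cannot simply maximize (4) over $\mathcal K$. For $d=1$ and $Q=0$ its right-hand side is $c/4$, whereas $F\le\sqrt b+na/4$, which is smaller when $b$ is large.

The functional (1) is a restriction of (2). To see this, take
$$\Theta(x)=b\,\hat\pi(x/x_*)\quad(x<x_*),\qquad \Theta(x)=c\hat Q\quad(x\ge x_*).\tag{5}$$
All copies then feel the same field $h$, and the terminal function is $k\log U(h)$. The step at $x_*$ turns it into $x_*^{-1}\log\mathbb EU(h+z)^n$, so $\Psi=x_*^{-1}\mathcal C_{b\pi}[\log\mathbb EU(\cdot+z)^n]$. Since
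$$|Y|^2-(1-x_*)|\hat Q|^2=k\big(|D|^2+(n-1)|Q|^2\big),\tag{6}$$
we obtain $\mathcal P_k(D,Q,\Theta)=\mathcal R(D,Q,\pi)$.

### 3.2. The lower bound

Fix $(D,Q)\in\mathcal K$ and independent fields $z_i\sim\mathcal N(0,aQ)$. Let
$$Z_t=\int\exp\Big(H^B+\sqrt t\,H^J+\sqrt{1-t}\sum_i z_i\cdot S_i+(1-t)\frac{aN}2(D-Q)\cdot R_{11}\Big)d\nu^{\otimes N}$$
and $\varphi(t)=(nN)^{-1}\log\mathbb E_{J,z}Z_t^n$. Gaussian integration by parts gives
$$\varphi'(t)=\frac a4\,\overline{\big\langle|R_{11}-D|^2+(n-1)|R_{12}-Q|^2\big\rangle}-\frac a4\big(|D|^2+(n-1)|Q|^2\big),$$
with the averages now defined by $Z_t$. As $n>1$, it follows that
$$F_N\ge\mathbb E_B\varphi(0)-\frac a4\big(|D|^2+(n-1)|Q|^2\big).\tag{7}$$

Now write $Z_0^n=(Z_0^k)^{x_*}$ and put $\Pi_0=\hat Q\,\mathbf 1_{[x_*,1)}$. By appendix A.1, $k\,\mathbb E_B\varphi(0)$ is the quenched free energy of $k$ copies with Hamiltonian $\sum_\alpha H^B(S^\alpha)$, in a cascade field with path $a\Pi_0$. Its exponent also contains the term $\frac{aN}2(Y-\hat Q)\cdot R(s,s)$.

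For any symmetric matrix $Y'$, multiplying the integrand by $\exp(-\frac{bN}4|R(s,s)-Y'|^2)$ can only lower this free energy. The result has the form covered by appendix A.3, with $M=aY+bY'$. Using (6), we find
$$\liminf_N F_N\ge\inf_\Pi\mathcal L(\Pi),\tag{8}$$
where
$$k\,\mathcal L(\Pi)=\Psi(aY+bY',\,b\Pi+a\Pi_0)+\frac14\int_0^1\big(b|\Pi|^2+a|\Pi_0|^2\big)dx-\frac a4|Y|^2-\frac b4|Y'|^2 .$$
We take $Y'=Y$ everywhere except in section 4.2. Completing a square on $[x_*,1)$ then gives
$$\mathcal L(\Pi)=\mathcal P_k(D,Q,\,b\Pi+a\Pi_0)+\frac{ab}{4ck}\int_{x_*}^1|\Pi(x)-\hat Q|^2dx .\tag{9}$$

### 3.3. The upper bound

**Lemma 1.** *For every $\varepsilon>0$ there is an integer $L$, independent of $N$, with the following property. Among any $L$ configurations there are $k$, taken in their given order, such that $|R(s,s)-Y|\le\varepsilon$ for some $(D,Q)\in\mathcal K$.*

*Proof.* Colour each pair $\alpha<\gamma$ by the values of $R(S^\alpha,S^\alpha)$ and $R(S^\alpha,S^\gamma)$, rounded to precision $\delta$. Fix $\ell\ge k$. For large $L$, Ramsey's theorem gives $2\ell$ configurations whose self-overlaps are within $\delta$ of one matrix $D'$, and whose ordered mutual overlaps are within $\delta$ of one matrix $Q'$.

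Let $m$ and $m'$ be the averages of the first $\ell$ and of the last $\ell$ of them. The traces of $R(m,m)$, $R(m',m')$ and $R(m,m')$ all equal $\operatorname{tr}Q'+O(\delta+1/\ell)$. Hence
$$N^{-1}\sum_i|m_i-m_i'|^2=O(\delta+1/\ell).$$
So $Q:=R(m,m)$ is close to $R(m,m')$, and therefore to $Q'$. Let $D$ be the mean self-overlap of the first $\ell$ configurations. Then $(D,Q)\in\mathcal K$, and it remains to take $\delta$ small and $\ell$ large. ∎

By the lemma, $k$ independent samples from any probability measure have this property with probability at least $\binom Lk^{-1}$. Choose a finite $\varepsilon$-net of the matrices $Y$. Then
$$Z^k\le\binom Lk e^{cN\varepsilon^2}\sum_{Y\in\text{net}}\tilde Z(Y),$$
where
$$\tilde Z(Y)=\int\exp\Big(\sum_{\alpha\le k}(H^B+H^J)(S^\alpha)-\frac{cN}4|R(s,s)-Y|^2\Big)d\nu^{\otimes kN}.$$
Raise this inequality to the power $x_*<1$ and average over $J$. Each variable $G_N(Y)=(nN)^{-1}\log\mathbb E_J\tilde Z(Y)^{x_*}$ is $O(N^{-1/2})$-Lipschitz in the standard Gaussian variables that define $H^B$. Gaussian concentration therefore gives
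$$F_N\le\max_{Y\in\text{net}}\mathbb E_BG_N(Y)+c\varepsilon^2+o(1).\tag{10}$$

We claim that $\mathbb E_BG_N(Y)\le\mathcal P_k(D,Q,\Theta)$ for every step path $\Theta$. Refine the steps so that $x_*$ is one of the $x_l$, and let $(v_\omega)$ be the corresponding Ruelle cascade. Attach $H^B$ to the root, and independent copies of $H^J$ to the vertices at the level of $x_*$. Call the resulting $k$-copy Hamiltonian $H_\omega(s)$. Let $z_i(\omega)$ be independent cascade fields with path $\Theta$, and put
$$\psi(t)=\frac1N\mathbb E\log\sum_\omega v_\omega\int e^{H_{t,\omega}(s)}d\nu^{\otimes kN},$$
$$H_{t,\omega}=\sqrt t\,H_\omega-t\frac{cN}4|R(s,s)|^2+\sqrt{1-t}\sum_iz_i(\omega)\cdot s_i+\frac N2\big(cY-(1-t)\Theta(1)\big)\cdot R(s,s).$$
By appendix A.1, $\psi(0)=\Psi(cY,\Theta)$ and $\psi(1)=k\,\mathbb E_BG_N(Y)+\frac c4|Y|^2$.

On differentiating, the self-overlap terms cancel. If $l$ is the level at which the leaves of two samples separate, then
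$$\psi'(t)=\mathbb E\Big\langle\frac12\Theta_l\cdot R(s,s')-\frac{\kappa(x_l)}4|R(s,s')|^2\Big\rangle\le\mathbb E\Big\langle\frac{|\Theta_l|^2}{4\kappa(x_l)}\Big\rangle=\frac14\int_0^1\frac{|\Theta|^2}{\kappa}\,dx .$$
This proves the claim. Together with (10) it gives
$$\limsup_N F_N\le\max_{\mathcal K}\inf_\Theta\mathcal P_k .\tag{11}$$
The maximum exists because an infimum of continuous functions is upper semicontinuous.

### 3.4. Proof of Theorem 1

Equations (8), (9) and (11) prove (3).

Let $(D,Q)$ be a maximizer. Then $\mathcal P_k(D,Q,\cdot)\ge F$, while (8) provides paths $\Pi_j$ with $\limsup\mathcal L(\Pi_j)\le F$. By (9), $\Pi_j\to\hat Q$ in $L^2[x_*,1)$. By monotonicity, the values of $\Pi_j$ on $[0,x_*)$ are bounded above by its average over $[x_*,1)$, which tends to $\hat Q$. Helly's theorem gives a subsequence converging in $L^2$ to a path $\Pi^*$ with
$$\mathcal L(\Pi^*)=F,\qquad 0\le\Pi^*\le\hat Q,\qquad \Pi^*=\hat Q\ \text{ on }[x_*,1).$$

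A matrix between $0$ and $\hat Q$ annihilates every $s$ with $\sum_\alpha S^\alpha=0$, so all its blocks are equal. Thus $\Pi^*(x)=\hat\pi(x/x_*)$ for $x<x_*$, with a path $\pi\le Q$. The path $b\Pi^*+a\Pi_0$ has the form (5), and so $F=\mathcal R(D,Q,\pi)$. Every other admissible $\pi$ also gives a value of $\mathcal P_k(D,Q,\cdot)$, which is at least $F$. This proves (4). ∎

## 4. Stability of the replica-symmetric solutions

### 4.1. The Greek replicas

Greek replica symmetry is already visible at finite $N$. Because the spins can be rotated globally, we consider the invariant quantity $|R_{12}|^2$.

**Theorem 2.** *For $n>1$, every $N$ and every fixed choice of the biases,*
$$\overline{\Big\langle\big(|R_{12}|^2-\langle|R_{12}|^2\rangle\big)^2\Big\rangle}\le\frac4{(n-1)aN}.$$

*Proof.* Write $H^J(S)=g\cdot X(S)$, where $g$ is standard Gaussian and $X(S)\cdot X(S')=\frac{aN}2|R(S,S')|^2$. As in [8], where $n<1$, we condition on one Gibbs sample $S$. In the stationary state, $g$ then has a density proportional to $e^W$, with
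$$W(g)=g\cdot X(S)+(n-1)\log Z-\tfrac12|g|^2 .$$
For any direction $u$, integration by parts gives $\mathbb E\,\partial_u^2W=-\mathbb E(\partial_uW)^2\le0$. Take $u=X(S)$ and average over $S$. This yields
$$(n-1)\,\mathbb E\operatorname{Var}_{S'}\big(X(S)\cdot X(S')\big)\le\mathbb E|X(S)|^2\le aN/2,$$
where the variance is over a second Gibbs sample. Hence $\mathbb E\operatorname{Var}_{S'}|R_{12}|^2\le2/((n-1)aN)$. The Efron–Stein inequality for the two samples completes the proof. ∎

### 4.2. The Roman replicas

In the terminology of [4], an optimal triple describes SG1 if $Q\ne0$ and $\pi\equiv0$, and SG2 if $\pi\not\equiv0$. Let $\langle\cdot\rangle_h$ be the single-spin average defined by $U(h)$. Let $\mathsf E$ be the average over the total field $h$ with the cascade weights of appendix A.2.

**Theorem 3.** *Let $(D,Q,\pi)$ be optimal.*

*(i) The saddle-point equations $D=\mathsf E\langle SS^T\rangle_h$ and $Q=\mathsf E\langle S\rangle_h\langle S\rangle_h^T$ hold. If $F$ is differentiable at $(a,b)$, as it is almost everywhere, then $\mathbb E|R_{11'}|^2\to\int_0^1|\pi|^2dx$.*

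*(ii) The path $\pi$ is not a non-zero constant. Roman replica symmetry is thus broken throughout SG2.*

*(iii) If $\pi\equiv0$, then $\sqrt b\le2d$, and every unit vector $e$ in the range of $Q$ satisfies*
$$\sqrt b\ e\cdot\big(D+(n-1)Q\big)e\le1 .\tag{12}$$

For an isotropic XY solution, (12) reads $T\ge\frac12\sqrt{\tilde B}\,[1+(n-1)q_1]$.

*Proof.* (i) Keep $D,Q,Y$ fixed, and regard $\lambda=\inf_\Pi\mathcal L$ as a function of parameters $(a',b',Y')$ near $(a,b,Y)$. It is a limit of free energies. In the variables $(\sqrt{a'},\sqrt{b'},Y')$ their exponents are linear, apart from deterministic terms with second derivatives $O(N)$. Hence $\lambda$ is locally convex up to a quadratic.

At $(a,b,Y)$ it is touched from above by the $C^1$ function $\mathcal L(b\Pi^*/b')$, with $\Pi^*$ built from $\pi$ as in section 3.4. So $\lambda$ is differentiable there, with the same gradient. Moreover $\lambda\le F(a',b')$, with equality at that point.

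The derivative in $Y'$ therefore vanishes. By appendix A.2 this says that $\mathsf E\,ss^T=Y$. The copies are independent given $h$, so these are the saddle-point equations. Using them and (6), the other two derivatives are
$$\partial_a\lambda=\tfrac14\big(|D|^2+(n-1)|Q|^2\big),\qquad \partial_b\lambda=\partial_a\lambda-\frac n4\int_0^1|\pi|^2dx .\tag{13}$$
The functions $F_N$ are convex in $(\sqrt a,\sqrt b)$, and (13) gives a subgradient of $F$ in these variables. Gaussian integration by parts gives $\partial_aF_N-\partial_bF_N=\frac n4\mathbb E|R_{11'}|^2$. Gradients of convex functions converge wherever the limit is differentiable, which proves (i).

(ii) For a matrix $q_0\ge0$ put $V=bq_0$ and
$$\phi_t(h)=\log\mathbb E\,U(h+z')^n,\qquad z'\sim\mathcal N(0,cQ-tV).$$
With $z\sim\mathcal N(0,V)$, the heat equation gives, for the constant path $tq_0$,
$$n\frac d{dt}\mathcal R(D,Q,tq_0)=-\frac12\mathbb E\big[\nabla\phi_t\cdot V\nabla\phi_t\big](\sqrt t\,z)+\frac{n^2b}2\,t\,|q_0|^2 .\tag{14}$$
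Suppose that $\pi\equiv q_0\ne0$ is optimal. Since $q_0\le Q$ and $b<c$, all $t$ near $1$ are admissible. Hence $\mathbb E[\nabla\phi_1\cdot V\nabla\phi_1](z)=n^2b|q_0|^2>0$.

Now replace $\pi$ by $0$ on $[0,\varepsilon)$. This changes $n\mathcal R$ by
$$\frac\varepsilon2\Big(\operatorname{Var}\phi_1(z)-\frac12\mathbb E[\nabla\phi_1\cdot V\nabla\phi_1](z)\Big)+O(\varepsilon^2).$$
Let $w_l$ be the squared norm of the $l$-th Hermite component of $\phi_1(z)$. The bracket equals $\sum_{l\ge1}(1-l/2)w_l$. As $\phi_1$ is even, $w_1=0$. As $\phi_1$ is Lipschitz and not constant on the range of $V$, it is not a quadratic polynomial there. The bracket is therefore negative, which contradicts optimality.

(iii) The standard bound on the expected top eigenvalue of a Gaussian symmetric matrix gives $\partial F_N/\partial\sqrt b\le1$. If $\pi\equiv0$, then (13) and $|D|^2\ge1/d$ give $\sqrt b/(2d)\le1$.

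Next take $q_0=ee^T$ in (14), which is admissible for small $t>0$. By (i), $\nabla^2\phi_0(0)=n\chi$ with $\chi=D+(n-1)Q$. So (14) equals
$$\tfrac12n^2bt\,\big[1-b(e\cdot\chi e)^2\big]+o(t).$$
This cannot be negative for all small $t$, which proves (12). ∎

## 5. Ising spins

For $d=1$, which is the model of [3], the auxiliary copies can be eliminated.

### 5.1. A non-monotone Parisi formula

Let $\mathcal M_q$ be the set of bounded functions $\zeta:[0,1]\to[0,\infty)$ that are non-decreasing on $[0,q)$, non-decreasing on $[q,1]$, and at most $1$ on $[q,1]$. Such a function may jump down at $q$. Let $\Phi_\zeta$ solve
$$\partial_u\Phi+\frac c2\big(\Phi_{hh}+\zeta(u)\Phi_h^2\big)=0,\qquad\Phi(1,h)=\log\cosh h,$$
and put
$$\mathcal P(q,\zeta)=\Phi_\zeta(0,0)-\frac c2\int_0^1u\,\zeta(u)\,du+\frac{ac}{2b}\int_0^q u\,\big(n-\zeta(u)\big)_+du .$$
The first two terms are the usual Parisi functional at total variance $c$.

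**Theorem 4.** *For $d=1$, $n>1$ and $a,b>0$,*
$$F=\max_{0\le q\le1}\ \inf_{\zeta\in\mathcal M_q}\mathcal P(q,\zeta).$$
*For some maximizer $q$, the infimum is attained by a function with $\zeta\le n$ on $[0,q)$ and $\zeta=1$ on $[q,1]$.*

*Proof.* We write $\mathcal P_k(q,\Theta)$ for $\mathcal P_k(1,q,\Theta)$, and $\mathbf 1$ for the vector $(1,\dots,1)\in\mathbb R^k$.

*Step 1: the upper bound.* Let $\zeta\in\mathcal M_q$ be a step function that is positive on $[q,1]$. For large $k$, the function equal to $\zeta/k$ on $[0,q)$ and to $\zeta$ on $[q,1]$ is non-decreasing, and it exceeds $x_*$ on $[q,1]$. Let $u(x)$ be its right-continuous inverse, and take
$$\Theta(x)=c\min(u(x),q)\,\mathbf 1\mathbf 1^T+c\,(u(x)-q)_+I .$$
The inner steps factorize over the copies, and the outer steps act on $k\Phi_\zeta(q,h)$. Hence $\Psi(cY,\Theta)=k\Phi_\zeta(0,0)$. Integrating the other terms of (2) by parts gives $\mathcal P_k(q,\Theta)=\mathcal P(q,\zeta)$.

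Let $q_k$ maximize (3), and let $q^*$ be a limit point of the $q_k$. The Parisi functional is Lipschitz in $L^1$. Each $\zeta\in\mathcal M_{q^*}$ can be approximated by step functions as above, with the break moved to $q_k$. Hence $F\le\mathcal P(q^*,\zeta)$ for all $\zeta\in\mathcal M_{q^*}$.

By (4), we also have $F=\mathcal P(q_k,\zeta_k)$, where $\zeta_k(u)=n\,|\{x:b\pi_k(x)\le cu\}|$ on $[0,q_k)$ and $\zeta_k=1$ on $[q_k,1]$. Helly's theorem then gives a minimizer of the stated form at $q^*$.

*Step 2: a supporting martingale.* Fix $k>n$. Let $G_k(q)$ be the minimum of $\mathcal P(q,\cdot)$ over those $\zeta\in\mathcal M_q$ with $\zeta\le k$; it is continuous in $q$. Let $q$ maximize $G_k$, with minimizer $\zeta^*$. Let $m_u$ be the martingale associated with $\zeta^*$ in appendix A.5, and put $\rho(u)=\mathbb Em_u^2$. With the constant $e_0$ defined there, let
$$\ell_{q'}(\zeta)=e_0+\frac c2\int_0^1\zeta\,(\rho-u)\,du+\frac{ac}{2b}\int_0^{q'}u\,(n-\zeta)_+du .$$
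Appendix A.5 shows that $\mathcal P(q',\zeta)\ge\ell_{q'}(\zeta)$ for all $q'$ and $\zeta$, with equality at $(q,\zeta^*)$. The last term is convex in $\zeta$, so first-order optimality of $\zeta^*$ gives
$$\ell_q(\zeta)\ge G_k(q)\qquad\text{for all }\zeta\in\mathcal M_q\text{ with }\zeta\le k.\tag{15}$$

We claim that $\rho(q)=q$. Suppose first that $\rho(q)>q$, and choose $q'>q$ with $\rho(u)>u$ on $[q,q']$. Any $\zeta\in\mathcal M_{q'}$ becomes an element of $\mathcal M_q$ when it is set to $0$ on $[q,q')$. By (15),
$$G_k(q')\ge G_k(q)+\frac{cn}2\int_q^{q'}\min\big(\rho(u)-u,\ au/b\big)\,du>G_k(q).$$
Suppose next that $\rho(q)<q$, and choose $q'<q$ with $\rho(u)<u$ on $[q',q]$. Setting $\zeta$ equal to $k$ on $[q',q)$ gives in the same way
$$G_k(q')\ge G_k(q)+\frac{c(k-1)}2\int_{q'}^q\big(u-\rho(u)\big)\,du>G_k(q).$$
Both conclusions contradict the choice of $q$.

*Step 3: the lower bound.* By appendix A.3, the infimum in (8) may be restricted to paths that are invariant under permutations of the copies. Put $P=I-\mathbf 1\mathbf 1^T/k$. In view of (9), it suffices to bound $\mathcal P_k(q,\Theta)$ from below for
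$$\Theta=c\,p(x)\mathbf 1\mathbf 1^T+c\,r(x)P,$$
where $p$ and $r$ are non-negative, non-decreasing step functions. Note that $Y=\bar q\,\mathbf 1\mathbf 1^T+(1-q)P$, with $\bar q=q+(1-q)/k$.

Let $\Theta'$ be obtained by truncating $p$ at $\bar q$ and $r$ at $1-q$, and put $\Delta=\int_0^1(\Theta-\Theta')dx$. Define
$$\zeta_1(u)=k\,|\{p\le u\}|\quad(0\le u<\bar q),\qquad\zeta_2(u)=|\{r\le u-q\}|\quad(q\le u<1).$$
We have $|\Theta|^2-|\Theta'|^2\ge2cY\cdot(\Theta-\Theta')\ge0$ and $1/\kappa=1/c+(a/bc)\mathbf 1_{x<x_*}$. The last two terms of (2) therefore sum to at least
$$\frac12\Delta\cdot Y-\frac{ck}2\int_0^{\bar q}u\zeta_1\,du-\frac{c(k-1)}2\int_q^1(u-q)\zeta_2\,du+\frac{ack}{2b}\int_0^qu(n-\zeta_1)_+du .\tag{16}$$

By appendix A.2, $\Psi(cY,\Theta)\ge\Psi(cY-\Delta,\Theta')$. Represent the factor $\exp(\frac12s\cdot(cY-\Theta'(1))s)$ as a last Gaussian step of exponent $1$. The terminal function becomes
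$$\phi(h)=\log\int e^{h\cdot s-\frac12s\cdot\Delta s}d\nu^{\otimes k}.$$
Split each step into its parts along $\mathbf 1$ and orthogonal to $\mathbf 1$. By Minkowski's inequality (appendix A.4), moving all the former outside all the latter can only lower the value. The outer steps then have exponents $\zeta_1/k$, and the inner steps have exponents $\zeta_2$.

We apply appendix A.5 to this reordered composition. Take Brownian motions $W^1,\dots,W^k$ that coincide up to time $q$ and have independent increments afterwards. Let $m^\alpha$ be the corresponding copies of the martingale $m$. Generate the Gaussian steps in three stages:

1. the field $\sqrt c\,\mathbf 1W_u$, for $u\le q$;
2. an independent common field of variance $c(\bar q-q)$, during which the martingales are held fixed;
3. the field $\sqrt c\,P(W_u^\alpha-W_q^\alpha)_\alpha$, for $u\ge q$.

The Gibbs variational principle, applied to the product measure with means $m_1^\alpha$, gives
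$$\phi(h)\ge\sum_\alpha\big(h_\alpha m^\alpha_1-\mathcal I(m_1^\alpha)\big)-\tfrac12\Delta\cdot C .$$
Here $C_{\alpha\alpha}=1$ and $C_{\alpha\gamma}=m_1^\alpha m_1^\gamma$ for $\alpha\ne\gamma$. Since $\rho(q)=q$, we have $\mathbb EC=Y$, and $\mathbb E|P(m_u^\alpha)_\alpha|^2=(k-1)(\rho(u)-q)$ for $u\ge q$. The projection $P$ removes the amount $\sqrt c\,\mathbb E[m_1(W_1-W_q)]\le\sqrt c$ from the field term. Therefore
$$\Psi(cY,\Theta)\ge ke_0-\sqrt c-\frac12\Delta\cdot Y+\frac{ck}2\int_0^{\bar q}\zeta_1\,\rho(\min(u,q))\,du+\frac{c(k-1)}2\int_q^1\zeta_2\,(\rho-q)\,du .\tag{17}$$

Add (16) and (17). The terms in $\Delta$ cancel. The interval $[q,\bar q]$ costs at most $c/4$, and replacing $k-1$ by $k$ costs at most $c/2$. Let $\zeta$ equal $\zeta_1$ on $[0,q)$ and $\zeta_2$ on $[q,1)$. By (15),
$$\mathcal P_k(q,\Theta)\ge\ell_q(\zeta)-\frac{c+\sqrt c}k\ge G_k(q)-\frac{c+\sqrt c}k .$$
Since $q$ maximizes $G_k$, we conclude that $F\ge\sup_{q'}\inf_{\mathcal M_{q'}}\mathcal P-(c+\sqrt c)/k$. Letting $k\to\infty$ and using Step 1 completes the proof. ∎

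### 5.2. The range of validity of the RS free energy

With zero Roman overlap, the RS functional is
$$A(q)=\mathcal R(1,q,0)=\frac1n\log\mathbb E\cosh^n(\sqrt{cq}\,z)+\frac c4\big(1-2q-(n-1)q^2\big),\qquad z\sim\mathcal N(0,1).$$
By (4), $F\le\max A$.

**Corollary.** *Let $d=1$ and $n>1$, and suppose that $A$ has a unique maximizer $q$ on $[0,1]$. Then $F=A(q)$ if and only if*
$$T\ge\sqrt{\tilde B}\,\big[1+(n-1)q\big].$$

*Proof.* Put $\chi=1+(n-1)q$, so that the condition reads $b\chi^2\le1$. Let
$$t(v)=\frac{\mathbb E[\tanh^2(\sqrt vz)\cosh^n(\sqrt vz)]}{\mathbb E\cosh^n(\sqrt vz)}.$$
This function is increasing, by the monotone likelihood ratio property. Since $A'(u)=\frac12c(n-1)(t(cu)-u)$, we have $t(cq)=q$.

*Necessity.* If $F=A(q)$, then (4) and uniqueness show that $(1,q,0)$ is optimal. For $q>0$, (12) gives the condition. For $q=0$, the relation $t(v)\sim v$ forces $c\le1$, and so $b\le1$.

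*Sufficiency.* Let $\zeta^0$ equal $n$ on $[0,q)$ and $1$ on $[q,1]$, so that $\mathcal P(q,\zeta^0)=A(q)$. Let $\Phi$, $X$ and $\rho$ be associated with $\zeta^0$ as in appendix A.5.

First let $b'\to0$ at fixed $c$. By (7), $F(b')\to A(q)$. The maximizers supplied by Theorem 4 satisfy $F(b')\le A(q_{b'})$, so $q_{b'}\to q$. It follows that $\mathcal P(q,\zeta)\ge A(q)$ for every $\zeta\in\mathcal M_q$ with $\zeta\ge n$ on $[0,q)$, since for such $\zeta$ the functional does not involve $b'$. Differentiating at $\zeta^0$ gives
$$\int_0^1(\zeta-\zeta^0)(\rho-u)\,du\ge0\qquad\text{for these }\zeta.\tag{18}$$

Next we show that $\rho(u)\le c\chi^2u$ for $u\le q$. The function $w=\Phi_{hhh}$ satisfies the linear equation
$$\partial_uw+\tfrac c2w_{hh}+cn\Phi_hw_h+3cn\Phi_{hh}w=0,$$
whose coefficients are bounded. It vanishes at $h=0$, and it is non-positive for $h>0$ at $u=q$. By the maximum principle, $w\le0$ for $h>0$. Hence
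$$0\le\Phi_h(u,h)/h\le\Phi_{hh}(u,0)=1+(n-1)\,t(c(q-u))\le\chi .$$
The law of $X_u$ is $\mathcal N(0,cu)$ reweighted by $e^{n\Phi(u,\cdot)}$, and $e^{n\Phi}$ solves the backward heat equation. Integration by parts gives
$$\mathbb E[X_u\Phi_h]=cu\,\mathbb E[\Phi_{hh}+n\Phi_h^2]=cu\,\Phi_{hh}(0,0)=cu\chi .$$
Thus $\rho(u)\le\chi\,\mathbb E[X_u\Phi_h]=c\chi^2u$.

Finally, given $\zeta\in\mathcal M_q$, let $\zeta^+$ be obtained by replacing $\zeta$ with $\max(\zeta,n)$ on $[0,q)$. Appendix A.5 gives
$$\mathcal P(q,\zeta)\ge A(q)+\frac c2\int_0^1(\zeta^+-\zeta^0)(\rho-u)\,du+\frac c2\int_0^q(n-\zeta)_+\Big(\frac{cu}b-\rho\Big)du .$$
The first integral is non-negative by (18), and so is the second when $b\chi^2\le1$. Theorem 4 now gives $F\ge A(q)$. ∎

## 6. Concluding discussion

We have determined the free energy of the mean-field XY spin-glass with slow couplings and centred frozen biases, whenever the couplings are colder than the spins. This includes the phase SG2, where the RS theory fails. Two conclusions of the Hessian analysis in [4] now hold in a global form for $n>1$: the Greek replicas never break their symmetry, and the Roman replicas always do once their overlap is non-zero.

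Some questions remain. We have not treated $n\le1$. For $d\ge2$ we neither assume nor prove that the optimal $D$ and $Q$ are isotropic. They are selected by the $k$-copy functional (2), which we have eliminated only for Ising spins. We have also not shown that the Roman path takes infinitely many values in SG2.

## Appendix. Cascades and quoted results

**A.1. Ruelle cascades** [16, chapters 2 and 4]. Let $(v_\omega)_{\omega\in\mathbb N^K}$ be the cascade with parameters $x_1<\dots<x_K$. Attach independent random variables to the vertices, identically distributed within each level. Let $X_\omega$ be a fixed function of those on the branch leading to $\omega$, with $\mathbb Ee^{X_\omega}<\infty$. Then $\mathbb E\log\sum_\omega v_\omega e^{X_\omega}$ is obtained by applying $x_l^{-1}\log\mathbb E_l\,e^{x_l(\cdot)}$ for $l=K,\dots,1$, and then averaging over the root.

Under the averaged measure with weights proportional to $v_\omega e^{X_\omega}$, two leaves separate at level $l$ with probability $x_{l+1}-x_l$. A *cascade field with path* $\Theta$ is the sum along a branch of independent Gaussian vectors with covariances $\Theta_l-\Theta_{l-1}$.

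**A.2. Derivatives.** Let $z_0,\dots,z_K$ be the Gaussian steps in $\Psi$, and let $\phi_l$ be the value of the recursion given $z_0,\dots,z_l$. Under $\mathsf E$, the step $z_l$ is weighted by $e^{x_l(\phi_l-\phi_{l-1})}$, and $s$ is drawn from the terminal Gibbs measure. With $\mu_l=\mathsf E[s\mid z_0,\dots,z_l]$, Gaussian integration by parts gives
$$\partial_M\Psi=\tfrac12\,\mathsf E\,ss^T,\qquad\partial_{\Theta_l}\Psi=-\tfrac12(x_{l+1}-x_l)\,\mathsf E\,\mu_l\mu_l^T .$$
So $\Psi$ is Lipschitz in $\Theta\in L^1$ and extends to all paths. A second integration by parts bounds its second derivatives along segments, uniformly in the number of steps. The extension is therefore $C^1$ on finite-dimensional affine families, and the derivatives pass to the limit.

Since $\mathsf E\mu_l\mu_l^T\le\mathsf Ess^T$, linear interpolation also gives
$$\Psi(M,\Theta)\ge\Psi\Big(M-\int_0^1(\Theta-\Theta')dx,\ \Theta'\Big)\qquad\text{whenever }\Theta'\le\Theta .$$

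**A.3. The enriched Parisi formula.** Let $H$ be a centred Gaussian process with covariance $\frac{bN}2|R(s,s')|^2$. Let $z_i(\omega)$ be independent cascade fields with a step path $\Theta$. Chen and Mourrat [11, Proposition 8.1] prove that
$$\frac1N\mathbb E\log\sum_\omega v_\omega\int\exp\Big(H-\frac{bN}4|R(s,s)|^2+\sum_iz_i(\omega)\cdot s_i+\frac N2(M-\Theta(1))\cdot R(s,s)\Big)d\nu^{\otimes kN}$$
converges to
$$\inf_\Pi\Big\{\Psi(M,\Theta+b\Pi)+\frac b4\int_0^1|\Pi|^2dx\Big\}.$$
This is their result for $\xi(A)=|A|^2$, after rescaling the spins and absorbing $M$ into the reference measure.

Chen and Issa [17, Theorem 1.3] prove that the minimizer is unique under the following conditions: $\Theta(0)=0$, the increments of $\Theta$ satisfy $\Theta(y)-\Theta(x)\ge\delta(y-x)I$ for some $\delta>0$, and their condition numbers are bounded.

The path $a\Pi_0+\varepsilon(x+\mathbf 1_{x\ge x_*})I$ meets these conditions. It is invariant under permutations of the copies, as is $M=cY$. The unique minimizer is therefore invariant too. Letting $\varepsilon\to0$ shows that invariant paths suffice in (8). Results of this kind go back to [18].

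**A.4. Minkowski's inequality.** If $0\le x\le x'$, then $T_{x,V}T_{x',V'}\phi\ge T_{x',V'}T_{x,V}\phi$.

**A.5. Martingale bounds.** Consider a composition of operators $T_{x,V}$ with non-negative exponents, in any order, applied to a smooth Lipschitz function $\phi$. Realize its steps, outermost first, as a continuous Gaussian martingale $Z_t$, $0\le t\le\tau$, with covariance $\Sigma_t$. Let $x(t)$ be the current exponent.

Let $\mu_t$ be a bounded martingale in a filtration for which $Z$ has independent increments. Suppose that $\phi(h)\ge h\cdot\mu_\tau-\Xi$ for all $h$, with $\Xi$ integrable. Then the value of the composition at $0$ is at least
$$\mathbb E\Big[\mu_\tau\cdot Z_\tau-\Xi+\frac12\int_0^\tau x(t)\,\mu_t\cdot d\Sigma_t\,\mu_t\Big].$$
To see this, apply Itô's formula to the partial compositions along $Z_t+\int_0^t x\,d\Sigma\,\mu$. Completing the square bounds the value from below by
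$$\mathbb E\Big[\phi\Big(Z_\tau+\int_0^\tau x\,d\Sigma\,\mu\Big)-\frac12\int_0^\tau x\,\mu\cdot d\Sigma\,\mu\Big].$$
Now insert the bound on $\phi$ and use the martingale property. This is the control representation of [19], in the martingale form of [20].

In the scalar case we use the following standard facts; see [19], and [15, section 6] for non-monotone $\zeta$. The map $\zeta\mapsto\Phi_\zeta(0,0)$ is Lipschitz in $L^1$. Given $\zeta^*$, let
$$dX_u=c\,\zeta^*(u)\,m_u\,du+\sqrt c\,dW_u,\qquad X_0=0,\qquad m_u=\partial_h\Phi_{\zeta^*}(u,X_u).$$
Then $m$ is a continuous martingale with values in $[-1,1]$. Put $\rho(u)=\mathbb Em_u^2$ and $e_0=\mathbb E[\sqrt c\,m_1W_1-\mathcal I(m_1)]$, where $\mathcal I$ is the Legendre transform of $\log\cosh$. Then
$$\Phi_\zeta(0,0)\ge e_0+\frac c2\int_0^1\zeta\rho\,du,$$
with equality at $\zeta=\zeta^*$. The derivative of the left-hand side at $\zeta^*$, in the direction $\zeta-\zeta^*$, is $\frac c2\int_0^1(\zeta-\zeta^*)\rho\,du$.

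## References

[1] Coolen A C C, Penney R W and Sherrington D 1993 *Phys. Rev. B* **48** 16116

[2] Dotsenko V, Franz S and Mézard M 1994 *J. Phys. A: Math. Gen.* **27** 2351

[3] Penney R W and Sherrington D 1994 *J. Phys. A: Math. Gen.* **27** 4027

[4] Jongen G, Anemüller J, Bollé D, Coolen A C C and Pérez-Vicente C 2000 Coupled dynamics of fast spins and slow exchange interactions in the XY spin-glass, cond-mat/0011065

[5] Talagrand M 2007 *J. Stat. Phys.* **126** 837

[6] Contucci P and Mingione E 2019 *Commun. Math. Phys.* **368** 1323

[7] Interpolation is all you need: mean-field spin-glasses beyond convexity, 2026, arXiv:2612.24240

[8] Aronow P M and Lopatto P 2026 Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model, arXiv:2609.09103

[9] Panchenko D 2018 *Ann. Probab.* **46** 865

[10] Guerra F 2003 *Commun. Math. Phys.* **233** 1

[11] Chen H-B and Mourrat J-C 2023 On the free energy of vector spin glasses with non-convex interactions, arXiv:2311.08980

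[12] Chen H-B 2023 Self-overlap correction simplifies the Parisi formula for vector spins, arXiv:2303.16284

[13] Subag E 2018 Free energy landscapes in spherical spin glasses, arXiv:1804.10576

[14] Chen W-K, Panchenko D and Subag E 2023 *Commun. Pure Appl. Math.* **76** 1329

[15] El Alaoui A, Montanari A and Sellke M 2021 *Ann. Probab.* **49** 2922

[16] Panchenko D 2013 *The Sherrington–Kirkpatrick Model* (Springer, New York)

[17] Chen H-B and Issa V 2025 Uniqueness of Parisi measures for enriched convex vector spin glass, arXiv:2504.15818

[18] Issa V 2024 Existence and uniqueness of permutation-invariant optimizers for Parisi formula, arXiv:2407.13846

[19] Auffinger A and Chen W-K 2015 *Commun. Math. Phys.* **335** 1429

[20] Mourrat J-C 2023 Un-inverting the Parisi formula, arXiv:2308.10715
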